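# Hill Climbing Finds Global Minima of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random hill climbing, or the (1+1) evolution strategy, adds Gaussian noise to all the weights of a model and keeps the change only if the loss does not increase. We prove that it globally minimizes the regularized risk of a two-layer network with $N$ bounded analytic neurons, up to a vanishing error, in $N^{1+o(1)}$ evaluations. This holds from every initialization that has bounded risk and is not nearly critical, even inside the basin of a spurious minimum. We also determine exactly which mutation sizes work. If each weight is mutated with standard deviation $s_N/\sqrt N$, polynomial-time global convergence holds for all such networks if and only if $s_N\to\infty$ and $s_N=o(\sqrt{\log N})$. The proof couples the neurons with independent copies of a McKean–Vlasov diffusion that sets its own temperature. It also shows that the algorithm descends through the neuron distributions of maximal entropy at each level of risk.

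## 1 Introduction

Perhaps the simplest way to train a neural network is to perturb all its weights at random and to keep the result unless it is worse. This procedure goes back to [1, 2]. It needs only comparisons of loss values, and it is a basic model of neuroevolution [3]. Random search of this kind can train networks that generalize well [4], and it is a natural candidate in the theory of evolvability [5].

Its guarantees, however, are essentially local. Rates are known for quadratic, strongly convex and related unimodal functions [5, 6, 7]. On nonconvex objectives, this method and its close variants are shown to approach critical points [8, 9]. The classical global results [10] wait for one mutation to land near the optimum, which is exponentially unlikely in high dimension. For small mutations, the algorithm behaves like gradient descent [3]. Since it also never moves uphill, one expects it to be trapped wherever gradient descent is. To our knowledge, it has remained open whether hill climbing can train nonlinear networks to global optimality in time polynomial in their width.

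For gradient methods, such questions are studied by letting the number $N$ of neurons grow and following their distribution. Global convergence then comes from homogeneity of the neurons [11], or from Langevin noise injected at a prescribed temperature [12, 13, 14]. We assume no homogeneity, and hill climbing has no temperature parameter.

In this paper we answer the question positively for two-layer networks with bounded analytic neurons and weight decay. When mutations have size $s/\sqrt N$, the accepted ones make every neuron diffuse. For large $s$, they barely change the risk. The risk above a local minimum then acts as a reservoir of heat, which lets single neurons cross barriers while the total keeps decreasing. Our main contribution is a sharp window for $s$:

- If $s$ stays bounded, the algorithm can remain trapped near a spurious minimum.
- If $1\ll s\ll\sqrt{\log N}$, the risk converges to its global infimum in $N^{1+o(1)}$ evaluations. One choice, such as $s=\log\log N$, works for all problems in our class.
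- If $s\gtrsim\sqrt{\log N}$, the algorithm stalls even on a quadratic.

For a fixed accuracy, a large constant $s$ and $O(N)$ evaluations suffice, and this order is optimal. We also identify the solutions that the algorithm selects.

## 2 Hill Climbing in Overparameterized Networks

Let $\pi$ be a distribution of input-label pairs $(x,y)$, for instance an empirical one. The network with weights $W=(w^1,\dots,w^N)\in(\mathbb R^p)^N$ computes $N^{-1}\sum_kF(w^k,x)$. Write $\mu[f]=\int f\,d\mu$, and let $\mathcal P_2$ be the set of probability measures on $\mathbb R^p$ with finite second moment. For $\mu\in\mathcal P_2$ and a weight decay $\lambda>0$, define

$$
R(\mu)=\int\ell\big(\mu[F(\cdot,x)],y\big)\,d\pi(x,y)+\frac\lambda2\,\mu[|w|^2],\qquad R_*=\inf_{\mathcal P_2}R .
$$

The risk of the network is $R^N(W)=R(\nu_W)$, where $\nu_W=N^{-1}\sum_k\delta_{w^k}$. Thus $R_*$ is a lower bound at every width. The first variation of $R$ is

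$$
V_\mu(w)=\frac\lambda2|w|^2+U_\mu(w),\qquad U_\mu(w)=\int\partial_1\ell\big(\mu[F(\cdot,x)],y\big)F(w,x)\,d\pi(x,y).
$$

We work under two assumptions.

**A1.** (a) The map $F(\cdot,x)$ is $C^3$. It is bounded, together with its first three derivatives, uniformly in $x$.
(b) The map $\ell(\cdot,y)$ is convex and $C^2$. It is bounded on $[-\|F\|_\infty,\|F\|_\infty]$, together with its first two derivatives, uniformly in $y$.

**A2.** For every $\mu\in\mathcal P_2$, we have $\nabla V_\mu\ne0$ Lebesgue-almost everywhere.

Under A1, condition A2 holds if the maps $F(\cdot,x)$ extend to uniformly bounded holomorphic functions on a tube $\{|\operatorname{Im}w|<c\}$, because $V_\mu$ is then analytic and nonconstant. An example is $F(w,x)=M\tanh(w_0)\tanh(\langle w_1,x\rangle+w_2)$, with any constant $M$, bounded data, and the square or logistic loss.

Let $(Z_n)$ be independent standard Gaussian vectors in $(\mathbb R^p)^N$, and set $\sigma=s/\sqrt N$. Hill climbing is the recursion

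$$
W_{n+1}=\begin{cases}W_n+\sigma Z_n&\text{if }R^N(W_n+\sigma Z_n)\le R^N(W_n),\\ W_n&\text{otherwise.}\end{cases}\tag{1}
$$

We denote by $\hat W_j$ the state after $j$ accepted mutations, and by $\hat\nu_j$ its empirical measure.

We first explain informally what (1) does when $N$ is large. Two averages govern it:

$$
a(\mu)=\mu\big[|\nabla V_\mu|^2\big]^{1/2},\qquad b(\mu)=\mu[\Delta V_\mu].
$$

Note that $a(\nu_W)=\sqrt N\,|\nabla R^N(W)|$. Let $u$ be the unit vector along $\nabla R^N(W)$, chosen arbitrarily if the gradient vanishes, and let $\xi=\langle u,Z\rangle$. A second-order expansion gives

$$
N\big(R^N(W+\sigma Z)-R^N(W)\big)\approx sa\xi+s^2b/2 .
$$

A mutation is therefore accepted roughly when $\xi\le-z$, where $z=sb/(2a)$. Selection acts on one direction out of $Np$, and the other directions stay Gaussian. The accepted $Z$ has mean close to $-m(z)u$, where $m(z)=\varphi(z)/\Phi(-z)$ and $\varphi,\Phi$ are the standard normal density and distribution function.

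Give each accepted mutation the duration $\gamma=\sigma^2/2$. A typical neuron should then follow

$$
dX_t=-\beta_s(\mu_t)\nabla V_{\mu_t}(X_t)\,dt+\sqrt2\,dB_t,\qquad \mu_t=\operatorname{Law}(X_t),\qquad \beta_s=\frac{2m(z)}{sa}.\tag{2}
$$

Along any solution of (2), Itô's formula gives

$$
\frac d{dt}R(\mu_t)=b-\beta_sa^2=-\frac{2a}s\big(m(z)-z\big)<0.\tag{3}
$$

If $b>0$, the right-hand side is of order $s^{-2}$ as $s\to\infty$, while the diffusion coefficient is unchanged. So (2) is a Langevin dynamics that cools itself, and it cools slowly when $s$ is large.

## 3 Mean-Field Limit and Global Convergence

We call $\mu$ *$(r_+,\delta)$-regular* if $R(\mu)\le r_+$ and $a(\mu)\ge\delta$. We use the same term for $W$ when $\nu_W$ has this property. A sequence of initializations, one for each width, is *regular* if a single pair $(r_+,\delta)$ with $\delta>0$ works for all large $N$. By A2 and the law of large numbers, neurons drawn independently from any density in $\mathcal P_2$ almost surely form a regular sequence.

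Let $H(\mu)=\int\mu\log\mu$ be the negative entropy, equal to $+\infty$ if $\mu$ has no density. For $r>R_*$, let $\rho_r$ be the minimizer of $H$ on $\{R\le r\}$, and set $H_*(r)=H(\rho_r)$. Lemma 6 shows that $\rho_r$ is well defined. Our first result describes the limit equation.

**Theorem 1.** *Assume A1 and A2. Let $\delta>0$ and $R_*<r_-<r_+$. There exists $C\ge1$ such that the following holds for any $s\ge C$ and any $(r_+,\delta)$-regular $\mu_0$ with $R(\mu_0)>r_-$. Equation (2) has a solution on an interval $[0,T]$, with $T\le Cs^2$, such that $a(\mu_t)\ge1/C$ throughout and $R(\mu_T)=r_-$. Moreover, for $1\le t\le T$,*

$$
H(\mu_t)-H_*(R(\mu_t))\le C\big(e^{-t/C}+s^{-1}\big).
$$

The second result is a quantitative propagation of chaos for the discrete algorithm, valid over the whole descent. We write $\|W\|^2=N^{-1}\sum_k|w^k|^2$.

**Theorem 2.** *In the setting of Theorem 1, there exists $C'$ with the following property. Let $N\ge C'$, $C\le s\le\sqrt{\log N}$ and $\mu_0=\nu_{W_0}$. Let $X_t=(X^1_t,\dots,X^N_t)$ start from $W_0$ and solve*

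$$
dX^k_t=-\beta_s(\mu_t)\nabla V_{\mu_t}(X^k_t)\,dt+\sqrt2\,dB^k_t ,
$$

*with independent Brownian motions $B^k$. Then $X$ can be coupled with (1) so that, for any $\varepsilon\in(0,1]$,*

$$
\mathbb P\Big(\|\hat W_j-X_{j\gamma}\|\le\varepsilon\ \text{ for all }j\le T/\gamma\Big)\ge1-\frac{e^{C's^2}\log^{14}N}{\varepsilon^2N}.
$$

Together, these results give global convergence.

**Theorem 3.** *Assume A1 and A2. Let $\varepsilon,\delta>0$ and $r_+>R_*$. There exists $C\ge1$ such that the following holds whenever $C\le s\le\sqrt{\log N}/C$. For any $(r_+,\delta)$-regular $W_0$ and any 1-Lipschitz $\psi:\mathbb R^p\to\mathbb R$, with probability at least $1-N^{-1/2}$:*

*(a) $R^N(W_n)\le R_*+\varepsilon$ for all $n\ge Ne^{Cs^2}$;*

*(b) $|\hat\nu_j[\psi]-\rho_{R(\hat\nu_j)}[\psi]|\le\varepsilon$ for all $j\ge CN/s^2$ such that $R(\hat\nu_j)\ge R_*+\varepsilon$.*

Part (b) gives the implicit bias of hill climbing. After a transient, the network forgets its initialization, and its neuron distribution is approximately determined by its current risk. By convex duality, each $\rho_r$ minimizes $R+\tau H$ for some $\tau>0$. The algorithm therefore follows the entropic regularization path.

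Both restrictions on $s$ are necessary.

**Theorem 4.** *(a) There are a problem satisfying A1 and A2 and a number $\varepsilon>0$ with the following property. For every $\bar s>0$, there is a regular sequence of initializations such that, for every $\kappa\ge1$, all large $N$ and all $s\in(0,\bar s]$,*

$$
\mathbb P\big(R^N(W_{\lceil N^\kappa\rceil})>R_*+\varepsilon\big)\ge1/2 .\tag{4}
$$

*(b) Let $R^N(W)=\lambda\|W\|^2/2$ and $\|W_0\|=1$. For all $c_0>0$ and $\kappa\ge1$, there is $\varepsilon>0$ such that (4) holds for all large $N$ and all $s\ge c_0\sqrt{\log N}$.*

The proofs of Theorems 1 to 4 are given in Appendices C to E. They lead to the following characterization.

**Corollary 5.** *Run (1) at width $N$ with $s=s_N$. The following statements are equivalent.*

*(i) $s_N\to\infty$ and $s_N=o(\sqrt{\log N})$.*

*(ii) For every problem satisfying A1 and A2, every regular sequence of initializations and every $\kappa>1$, we have $R^N(W_{\lceil N^\kappa\rceil})\to R_*$ in probability.*

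*(iii) For every such problem and sequence, this convergence holds for some $\kappa>1$.*

*Proof.* Assume (i) and fix $\varepsilon>0$. For large $N$, Theorem 3 applies and $Ne^{Cs_N^2}\le N^\kappa$. This gives (ii), which implies (iii). If (i) fails, then along a subsequence either $s_N$ is bounded or $s_N\ge c_0\sqrt{\log N}$ for some $c_0>0$. In both cases, Theorem 4 contradicts (iii). ∎

**Comparison with earlier results.** For a quadratic, (3) reduces to Rechenberg's progress rate [2]. The correspondence with gradient descent in [3] is derived for small mutations at a fixed network size, where the term $s^2b/2$ is negligible. That term is what slows the cooling here. Global convergence of an evolutionary scheme is studied in [15] through a large-population limit, whereas (1) keeps a single individual.

The scale $N^{-1/2}$ is familiar from the random walk Metropolis algorithm [16]. The closest precedent for Theorem 2 is due to Jourdain, Lelièvre and Miasojedow [17, 18]. For Metropolis with a product target, they derive a McKean–Vlasov limit that depends on the same two averages $a$ and $b$, and they study its entropy. Their chain has a fixed temperature and an invariant Gibbs law. Hill climbing has neither, our particles interact through the loss, and we need $s$ to grow with $N$.

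For $s=\infty$ and $b>0$, equation (2) is a heat flow constrained to conserve energy, of the kind studied in [19, 20]. Lemma 8 combines convexity with a log-Sobolev inequality as in [13, 14]. The proof of Theorem 2 uses synchronous coupling [21]. As in [22], it measures the interaction through the features $F(\cdot,x)$, so that the exponent of $N$ does not depend on $p$.

## 4 Examples

**A network that traps gradient flow.** Take $p=1$, $F(w,x)=\tanh(wx)$ and $\ell(\hat y,y)=1-y\hat y$, with $\pi$ uniform on $\{(2,1),(1,-1)\}$. Then $R(\mu)=1+\mu[V]$, where

$$
V(w)=\lambda w^2/2-h(w),\qquad h(w)=(\tanh2w-\tanh w)/2 .\tag{5}
$$

The function $h$ is odd, and it is positive with $h'<0<h''$ on some half-line $[v_0,\infty)$. For $\lambda<|h'(v_0)|/v_0$, the potential therefore has a local minimum $w_*<-v_0$ with $V''(w_*)>0$ and $V(w_*)>0$. This minimum is spurious, because $V(0)=0$ and $V'(0)\neq0$.

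Under a Gaussian initialization, gradient flow sends a positive fraction of the neurons to $w_*$, so its risk stays away from $R_*$ at all large widths. In the window of Corollary 5, hill climbing converges to $R_*$. It does so even if all the neurons start at one point $w\ne w_*$ of the basin of $w_*$.

**The Rastrigin function.** The benchmark $\sum_k(w_k^2+10-10\cos2\pi w_k)$ has exponentially many local minima. It equals $NR^N$ for a problem satisfying A1 and A2, with a linear loss. Start from a uniform point of $[-5,5]^N$, where the function is of order $N$. In the same window, hill climbing reaches a value $o(N)$ in $N^{1+o(1)}$ evaluations.

**The quadratic.** If $R^N=\lambda\|W\|^2/2$, one evaluation multiplies the risk by at least $1-\xi^2/|Z|^2$, which has mean $1-1/(Np)$. Halving the risk thus takes order $N$ evaluations for any mutation size, as is known from [6]. The linear dependence on $N$ in Theorem 3 is therefore optimal.

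## 5 Conclusion

We have characterized the constant mutation sizes for which hill climbing globally trains wide two-layer networks in polynomial time, and we have identified the solutions it selects. Our bounds are sharp only in their dependence on the width. The constants depend on the problem and on the accuracy, through a compactness argument and a low-temperature log-Sobolev constant, and they may be extremely large. Explicit constants, unbounded activations and adaptive mutation sizes are left for future work.

## A Preliminaries

### A.1 Notation and elementary bounds

We assume A1 and A2 throughout. Constants $c,C>0$ may change from line to line. They depend on the problem and on the parameters fixed in the statement being proved, but never on $N$, $s$ or the initial point. We write $\mathcal W_2$ for the Wasserstein distance and $I(\mu)=\mu[|\nabla\log\mu|^2]$ for the Fisher information. We also set

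$$
d_F(\mu,\mu')=\Big(\int\big|(\mu-\mu')[F(\cdot,x)]\big|^2d\pi\Big)^{1/2}\le C\,\mathcal W_2(\mu,\mu').
$$

By A1, $U_\mu$ and its first three derivatives are bounded uniformly in $\mu$, and

$$
|\nabla V_\mu(w)-\nabla V_{\mu'}(w')|+|\Delta V_\mu(w)-\Delta V_{\mu'}(w')|\le C\big(|w-w'|+d_F(\mu,\mu')\big),\tag{6}
$$

$$
0\le R(\mu')-R(\mu)-(\mu'-\mu)[V_\mu]\le C\,d_F(\mu,\mu')^2.\tag{7}
$$

In particular, $b$ is bounded, and $a$ and $b$ are Lipschitz for $\mathcal W_2$. On $\{R\le r_+\}$, both $a$ and the second moment are bounded.

By [23], we have $0<m'<1$, and $m(z)>(3z+\sqrt{z^2+8})/4$ for $z\ge0$. Since $m(0)=\sqrt{2/\pi}$, it follows that for all real $z$,

$$
z_+<m(z)\le z_++1,\qquad m(z)-z\ge\frac1{2+z_+},\qquad \frac{b_+}{a^2}<\beta_s\le\frac{b_+}{a^2}+\frac2{sa}.\tag{8}
$$

Moreover $\beta_s=a^{-1}m_s(b/a)$, where $m_s(y)=(2/s)m(sy/2)$ is 1-Lipschitz. Hence, for $a_0>0$, the coefficient $\beta_s$ is bounded and Lipschitz in $(a,b)$ on $\{a\ge a_0,\ |b|\le C\}$, uniformly in $s\ge1$.

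### A.2 Classical results

**F1** ([24]). A standard Gaussian vector $Z$ conditioned on an event $\mathcal A$ can be coupled with a standard Gaussian vector at mean squared Euclidean distance at most $2\log(1/\mathbb P(\mathcal A))$. An optimal coupling can be chosen measurably in a parameter [25, Corollary 5.22].

**F2** (the Gaussian log-Sobolev inequality and [26]). Let $\varpi\propto\exp(-\beta(\lambda|w|^2/2+U))$, with $\beta>0$ and $U$ bounded. Then

$$
\mu\big[|\nabla\log(\mu/\varpi)|^2\big]\ge2\lambda\beta\, e^{-2\beta\|U\|_\infty}\,\mathrm{KL}(\mu|\varpi).
$$

**F3** ([27, Theorem 7.4.1] and the chain rule in [28, Section 10.1.2]). Let $\mu_t$ be the marginals of $dX_t=v_t(X_t)dt+\sqrt2\,dB_t$ on $[t_0,T]$, where $v$ is continuous, and $C^1$ and uniformly Lipschitz in space. Suppose that $\mu_{t_0}\in\mathcal P_2$ has finite entropy. Then $H(\mu_t)$ is absolutely continuous and, for almost every $t$, we have $I(\mu_t)<\infty$ and $\frac d{dt}H(\mu_t)=-I(\mu_t)-\mu_t[\operatorname{div}v_t]$.

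## B Technical results

### B.1 Entropy at a given level of risk

On a set of measures with bounded second moment, $H$ is bounded below and weakly lower semicontinuous. The risk is also weakly lower semicontinuous. The sets $\{R\le r,\ H\le\bar H\}$ are therefore weakly compact.

**Lemma 6.** *For $r>R_*$, the measure $\rho_r$ exists and is unique. The function $H_*$ is finite, nonincreasing and locally Lipschitz on $(R_*,\infty)$. If $R(\mu)\le r$, then $\|\mu-\rho_r\|_{L^1}^2\le4(H(\mu)-H_*(r))$.*

*Proof.* Convolving a measure of risk less than $r$ with a narrow Gaussian shows that $\{R\le r\}$ contains a measure of finite entropy. Compactness then gives a minimizer $\rho_r$. The function $H_*$ is nonincreasing by definition. It is convex because $R$ and $H$ are, so it is locally Lipschitz.

Suppose that $R(\mu)\le r$ and $H(\mu)<\infty$. The midpoint $\bar\mu=(\mu+\rho_r)/2$ has risk at most $r$, so $H(\bar\mu)\ge H_*(r)$. Pinsker's inequality gives

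$$
H(\mu)-H_*(r)\ge H(\mu)+H(\rho_r)-2H(\bar\mu)=\mathrm{KL}(\mu|\bar\mu)+\mathrm{KL}(\rho_r|\bar\mu)\ge\tfrac14\|\mu-\rho_r\|_{L^1}^2 .
$$

This also proves uniqueness. ∎

**Lemma 7.** *For any $r_+$ and $\bar H$, the function $a$ is bounded below by a positive constant on $\{R\le r_+,\ H\le\bar H\}$.*

*Proof.* If $\mu_n\to\mu$ weakly, then $d_F(\mu_n,\mu)\to0$ by dominated convergence. By (6), $\nabla V_{\mu_n}\to\nabla V_\mu$ uniformly, so $a$ is weakly lower semicontinuous. Every measure of the set has a density, so $a$ is positive there by A2. The set is compact, and the claim follows. ∎

For $R(\mu)>R_*$, define the entropy gap $g(\mu)=H(\mu)-H_*(R(\mu))\ge0$.

**Lemma 8.** *For any $r_+$ and $a_0>0$, there is $c>0$ such that*

$$
I(\mu)-\frac{b(\mu)_+^2}{a(\mu)^2}\ge c\min\{g(\mu),1\}
$$

*whenever $R_*<R(\mu)\le r_+$, $a(\mu)\ge a_0$ and $I(\mu)<\infty$.*

*Proof.* Put $\beta=b_+/a^2\le C$, so that the left-hand side is $I-\beta^2a^2$. Integration by parts gives

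$$
p=-\mu[\langle w,\nabla\log\mu\rangle],\qquad b=-\mu[\langle\nabla V_\mu,\nabla\log\mu\rangle].
$$

The first identity implies $I\ge p^2/\mu[|w|^2]\ge c$. Since $a\le C$, the claim holds when $\beta$ is below some constant $\beta_0>0$.

Suppose now that $\beta\ge\beta_0$, and let $\varpi\propto e^{-\beta V_\mu}$. The second identity and F2 give

$$
I-\beta^2a^2=\mu\big[|\nabla\log\mu+\beta\nabla V_\mu|^2\big]\ge c\,\mathrm{KL}(\mu|\varpi).
$$

Let $\rho=\rho_{R(\mu)}$. By (7), $(\mu-\rho)[V_\mu]\ge R(\mu)-R(\rho)\ge0$. Therefore

$$
\mathrm{KL}(\mu|\varpi)\ge\mathrm{KL}(\mu|\varpi)-\mathrm{KL}(\rho|\varpi)=g(\mu)+\beta(\mu-\rho)[V_\mu]\ge g(\mu).\qquad∎
$$

### B.2 The effect of one mutation

Set $q=\log^2N$ and $\varepsilon_N=N^{-1/2}\log^7N$. Fix any $W$, and let $\nu=\nu_W$ and $\nu'=\nu_{W+\sigma Z}$. The quantities $a,b,z,u,\xi$ are those of Section 2, evaluated at $W$. Let $\mathcal A=\{R(\nu')\le R(\nu)\}$ be the event of acceptance.

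**Lemma 9.** *Let $N\ge C$ and $0<s\le\log N$.*

*(a) Let $f\in C^3$ have second and third derivatives bounded by a constant, and put $v_f=N^{-1/2}(\nabla f(w^k))_k$. Then*

$$
N(\nu'-\nu)[f]=s\langle v_f,Z\rangle+\tfrac{s^2}2\nu[\Delta f]+E_f,\qquad N\big(R(\nu')-R(\nu)\big)=sa\xi+\tfrac{s^2}2b+E,
$$

*where $\|E_f\|_{L^q}$ and $\|E\|_{L^q}$ are at most $Cs^2N^{-1/2}\log^4N$.*

*(b) If also $s\le a\log^{2/3}N$, then $\mathbb P(\mathcal A)\ge\Phi(-z)/2\ge e^{-q}$ and $\big|\mathbb E[Z\mid\mathcal A]+m(z)u\big|\le C\varepsilon_N$.*

*Proof.* (a) By Taylor's formula, $E_f$ is the sum of two terms. The first is

$$
\frac{s^2}{2N}\sum_k\big(\langle Z^k,\nabla^2f(w^k)Z^k\rangle-\Delta f(w^k)\big).
$$

It is a Gaussian polynomial of degree two with $L^2$ norm at most $Cs^2N^{-1/2}$. By hypercontractivity, its $L^q$ norm is at most $q$ times larger. The second term is bounded by $C\sigma^3\sum_k|Z^k|^3$, whose $L^q$ norm is at most $Cq^{3/2}s^3N^{-1/2}$. This proves the bound on $E_f$.

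For $f=V_\nu$ we have $v_f=au$, and (7) gives $|E-E_f|\le CNd_F(\nu,\nu')^2$. For each $x$, the variable $N(\nu'-\nu)[F(\cdot,x)]$ differs from $s\langle v_{F(\cdot,x)},Z\rangle$ by at most $Cs^2\|Z\|^2$. Its $L^{2q}$ norm is therefore at most $Cs\log^3N$. By Minkowski's inequality, $\|E-E_f\|_{L^q}\le Cs^2N^{-1}\log^6N$, which is small enough.

(b) Let $\mathcal A_0=\{\xi\le-z\}$ and $P_0=\Phi(-z)$. Since $|z|\le C\log^{2/3}N$, we have $P_0\ge\exp(-C\log^{4/3}N)$. By (a) and Markov's inequality, outside an event of probability $e^{-q}$,

$$
|E|/(sa)\le\theta:=CN^{-1/2}\log^{14/3}N .
$$

With $\eta_N=N^{-1/2}\log^6N$, we deduce that for large $N$,

$$
\mathbb P(\mathcal A\,\triangle\,\mathcal A_0)\le e^{-q}+\mathbb P(|\xi+z|\le\theta)\le e^{-q}+2\theta e^{|z|\theta}m(z)P_0\le\eta_NP_0 .
$$

This gives the first claim.

By Hölder's inequality, for any random variable $Y$ and any event $\mathcal B$,

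$$
\mathbb E[|Y|\mathbf 1_{\mathcal B}]\le e\,x\,\|Y\|_{L^q}\qquad\text{whenever }x\ge\max\{\mathbb P(\mathcal B),e^{-q}\}.\tag{9}
$$

Apply (9) to $\mathcal A\,\triangle\,\mathcal A_0$ and to $\mathcal A_0$, and use $|\mathbb P(\mathcal A)-P_0|\le\eta_NP_0$. We get

$$
\big|\mathbb E[Y\mid\mathcal A]-\mathbb E[Y\mid\mathcal A_0]\big|\le4e\,\eta_N\|Y\|_{L^q}.
$$

Take $Y=\langle v,Z\rangle$ for an arbitrary unit vector $v$, so that $\|Y\|_{L^q}\le\log N$. Since $\mathbb E[Z\mid\mathcal A_0]=-m(z)u$, the second claim follows. ∎

## C Long-time behavior of the mean-field equation

*Proof of Theorem 1.* Let $s\ge1$. We will choose a constant $a_*\in(0,\delta/2]$ in Step 2. In the definition of $\beta_s$, replace $a$ by $\max\{a,a_*/2\}$. The resulting drift $v(w,\mu)$ satisfies $|v(w,\mu)|\le C(1+|w|)$ and

$$
|v(w,\mu)-v(w',\mu')|\le C|w-w'|+C(1+|w|)\,\mathcal W_2(\mu,\mu').
$$

Second moments are thus bounded on bounded time intervals, and the usual Picard iteration [21] gives a global solution. Let $T$ be the first time at which $a(\mu_t)\le a_*/2$ or $R(\mu_t)\le r_-$. Up to time $T$, this solution solves (2), and its risk decreases by (3).

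*Step 1: the entropy becomes bounded.* As long as $a(\mu_t)\ge\delta/2$, (8) gives $\beta_sa\le K$, where $K$ does not depend on $a_*$. Hence $\mathcal W_2(\mu_t,\mu_0)\le Kt+\sqrt{2pt}$. Since $a$ is Lipschitz, there is $t_0\in(0,1]$, independent of $a_*$, such that $a(\mu_t)\ge\delta/2$ on $[0,t_0]$.

Condition on $X_0=x$, and compare the process with $x+\sqrt2B_t$ by Girsanov's theorem. The relative entropy at time $t_0$ is at most $\frac14\mathbb E\big[\int_0^{t_0}|v(X_t,\mu_t)|^2dt\mid X_0=x\big]$. The reference Gaussian density is at most $(4\pi t_0)^{-p/2}$. Averaging over $x$ and using the convexity of $H$, we obtain

$$
H(\mu_{t_0})\le H_1:=K^2t_0/4-(p/2)\log(4\pi t_0).
$$

*Step 2: choice of $a_*$.* Put $g_1=\max\{1,H_1-H_*(r_+)\}$. By Lemma 7, we can choose $a_*\in(0,\delta/2]$ such that

$$
a\ge a_*\quad\text{on}\quad\{R\le r_+,\ H\le H_*(r_-)+g_1\}.\tag{10}
$$

Before time $T$ we have $z_+\le Cs$. By (3) and (8), $\frac d{dt}R(\mu_t)\le-c/s^2$, and so $T\le Cs^2$. If $T\le t_0$, the theorem follows from Step 1. Assume from now on that $T>t_0$.

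*Step 3: the gap decreases.* By F3 and Lemma 6, $g_t=g(\mu_t)$ is absolutely continuous on $[t_0,T]$, and $g_{t_0}\le g_1$. The function $H_*(R(\mu_t))$ is nondecreasing in $t$. Hence F3, (8) and Lemma 8 give, for almost every $t$,

$$
g_t'\le\frac d{dt}H(\mu_t)=-I+\beta_sb\le-I+\frac{b_+^2}{a^2}+\frac{2b_+}{sa}\le-c\min\{g_t,1\}+\frac Cs .
$$

For $s\ge2C/c$, the gap decreases whenever it is at least 1, so $g_t\le g_1$ on $[t_0,T]$. It follows that $H(\mu_t)\le H_*(r_-)+g_1$, and (10) gives $a(\mu_t)\ge a_*$. By the definition of $T$, we conclude that $R(\mu_T)=r_-$.

Finally $\min\{g_t,1\}\ge g_t/g_1$, so Grönwall's lemma gives $g_t\le g_1e^{-c(t-t_0)/g_1}+C/s$. ∎

## D Propagation of chaos and global convergence

### D.1 Proof of Theorem 2

Recall that $a(\mu_t)\ge a_*$ on $[0,T]$. Let $J=\lfloor T/\gamma\rfloor\le CN$, and let $\tau$ be the first $j$ with $a(\hat\nu_j)<a_*/2$. Since the risk never increases, $\|\hat W_j\|$ and $a(\hat\nu_j)$ are bounded by a constant. We write $\nabla V_\mu(W)$ for $(\nabla V_\mu(w^k))_k$.

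*Step 1: the coupling.* Write $\hat W_{j+1}=\hat W_j+\sigma\hat Z_j$. Given the past, $\hat Z_j$ is a standard Gaussian vector conditioned on acceptance. For $j<\tau$ and large $N$, Lemma 9(b) applies, and the acceptance probability is at least $e^{-Cs^2}$. By F1, we can draw $\hat Z_j$ together with a conditionally standard Gaussian vector $G_j$ so that

$$
\mathbb E_j|\hat Z_j-G_j|^2\le Cs^2 ,
$$

where $\mathbb E_j$ is the conditional expectation given the past. This bound does not grow with the dimension $Np$.

For $j\ge\tau$, draw $G_j$ independently. The $G_j$ are then independent standard Gaussian vectors. Adding independent Brownian bridges, we build a Brownian motion $B=(B^1,\dots,B^N)$ with $B_{(j+1)\gamma}-B_{j\gamma}=\sqrt\gamma\,G_j$. We use it to drive $X$.

At the state $\hat W_j$, we have $\sigma m(z)u=\gamma\beta_s(\hat\nu_j)\nabla V_{\hat\nu_j}(\hat W_j)$. So, for $j<\tau$, Lemma 9(b) gives

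$$
\hat W_{j+1}=\hat W_j-\gamma\beta_s(\hat\nu_j)\nabla V_{\hat\nu_j}(\hat W_j)+\sqrt{2\gamma}\,G_j+M_j+e_j,\qquad\|e_j\|\le C\gamma\varepsilon_N .\tag{11}
$$

Here $M_j=\sigma(\hat Z_j-G_j-\mathbb E_j\hat Z_j)$ is a martingale increment with $\mathbb E_j\|M_j\|^2\le C\gamma s^2/N$.

*Step 2: sampling errors.* Let $\bar\nu_t=\nu_{X_t}$. The processes $X^k$ are independent, and $\mathbb E\bar\nu_t=\mu_t$. Fix a 1-Lipschitz function $\psi$ and set

$$
S_t=d_F(\bar\nu_t,\mu_t)+\sum_f\big|(\bar\nu_t-\mu_t)[f]\big| ,
$$

where $f$ ranges over $|\nabla V_{\mu_t}|^2$, $\Delta V_{\mu_t}$, $|w|^2$ and $\psi$. Each of these functions, and each $F(\cdot,x)$, satisfies

$$
|f(w+y)-f(w)|\le C(1+|w|)(1+|y|)^2 .
$$

By variation of constants, $X^k_t$ is the sum of three terms. The first is deterministic, with norm at most $|W_0^k|$. The second is bounded by $\sup_\mu\|\nabla U_\mu\|_\infty/\lambda$. The third is a centered Gaussian vector with covariance at most $2t\operatorname{Id}$.

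Hence $Y_k=f(X^k_t)-\mathbb Ef(X^k_t)$ has $L^4$ norm at most $C(1+|W^k_0|)(1+t)$. For independent centered variables, $\mathbb E(\sum_kY_k)^4\le3(\sum_k\|Y_k\|_{L^4}^2)^2$. Using $\|W_0\|\le C$, and Jensen's inequality for the term $d_F$, we obtain

$$
\|S_t\|_{L^4}\le C(1+t)N^{-1/2}.\tag{12}
$$

Next, compare $\hat\nu_j$ with $\bar\nu_t$, and $\bar\nu_t$ with $\mu_t$. By (6) and $a(\mu_t)\ge a_*$,

$$
|a(\hat\nu_j)-a(\mu_t)|+|b(\hat\nu_j)-b(\mu_t)|+d_F(\hat\nu_j,\mu_t)\le C\big(\|\hat W_j-X_t\|+S_t\big).\tag{13}
$$

*Step 3: stability.* For $j<\tau$, the difference between the two drifts is, up to sign,

$$
\big(\beta_s(\hat\nu_j)-\beta_s(\mu_t)\big)\nabla V_{\hat\nu_j}(\hat W_j)+\beta_s(\mu_t)\big(\nabla V_{\hat\nu_j}(\hat W_j)-\nabla V_{\mu_t}(X_t)\big).
$$

Its norm is at most $C(\|\hat W_j-X_t\|+S_t)$. This follows from (6), (13), the bound $\|\nabla V_{\hat\nu_j}(\hat W_j)\|=a(\hat\nu_j)\le C$, and the regularity of $\beta_s$ noted after (8).

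Put $D_j=\|\hat W_j-X_{j\gamma}\|$. The Brownian increments of $X$ cancel the Gaussian terms in (11). For $j\le J\wedge\tau$, we therefore have $D_j\le C\gamma\sum_{i<j}D_i+Q$, where

$$
Q=\max_{j\le J\wedge\tau}\Big\|\sum_{i<j}M_i\Big\|+CT\varepsilon_N+C\int_0^T\big(\|X_t-X_{\lfloor t/\gamma\rfloor\gamma}\|+S_t\big)\,dt .
$$

By Doob's inequality, the first term has second moment at most $CTs^2/N$. Since $\beta_s(\mu_t)a(\mu_t)\le C$, we also have $\mathbb E\|X_t-X_{\lfloor t/\gamma\rfloor\gamma}\|^2\le C\gamma$. With (12) and $T\le Cs^2$, this gives $\mathbb EQ^2\le Cs^8\varepsilon_N^2$. The discrete Grönwall lemma yields $D_j\le e^{CT}Q$, so

$$
\mathbb E\max_{j\le J\wedge\tau}D_j^2\le e^{Cs^2}\varepsilon_N^2 .\tag{14}
$$

*Step 4: removing the stopping time.* For $\varepsilon_0\in(0,1]$, let $\Omega(\varepsilon_0)$ be the event that $D_j\le\varepsilon_0$ for all $j\le J\wedge\tau$ and $S_{j\gamma}\le\varepsilon_0$ for all $j\le J$. By (14), (12) and a union bound over $J+1\le CN$ indices,

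$$
\mathbb P\big(\Omega(\varepsilon_0)^c\big)\le e^{Cs^2}\varepsilon_N^2/\varepsilon_0^4 .\tag{15}
$$

If $\varepsilon_0$ is a small enough constant, (13) shows that on $\Omega(\varepsilon_0)$ we have $a(\hat\nu_j)\ge3a_*/4$ for all $j\le J\wedge\tau$. Hence $\tau>J$ on this event. The theorem follows from (14), (15) and Markov's inequality. ∎

### D.2 Proof of Theorem 3

We may assume that $R^N(W_0)\ge R_*+\varepsilon$. Take $r_-=R_*+\varepsilon/2$ and use the construction above, with a small constant $\varepsilon_0$. If the constant in the theorem is large enough, then $N$ is large and (15) is at most $N^{-2/3}$. On $\Omega(\varepsilon_0)$, for all $j\le J$,

$$
|R(\hat\nu_j)-R(\mu_{j\gamma})|+|\hat\nu_j[\psi]-\mu_{j\gamma}[\psi]|\le C\varepsilon_0 .\tag{16}
$$

(a) By (3) and (8), $|\frac d{dt}R(\mu_t)|\le C$. On $\Omega(\varepsilon_0)$, we thus have

$$
R(\hat\nu_J)\le r_-+C\gamma+C\varepsilon_0<R_*+\varepsilon .
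$$

It remains to count the rejected mutations. Given the accepted states, the waiting times are independent geometric variables. On $\{\tau>J\}$, the first $J$ of them have success probability at least $p_0=e^{-Cs^2}$. By Chebyshev's inequality, their sum exceeds $(J+N)/p_0$ with probability at most $J/N^2\le C/N$. Since the risk never increases, (a) follows.

(b) We have just seen that indices $j\ge J$ are excluded by the condition on the risk. For $j<J$, set $t=j\gamma$, $r=R(\mu_t)$ and $r'=R(\hat\nu_j)$, with $r'\ge R_*+\varepsilon$. Both $r$ and $r'$ lie in $[r_-,r_+]$. The condition $j\ge CN/s^2$ means that $t\ge C/2$. By Theorem 1, $g(\mu_t)$ is therefore as small as we wish when the constant in the statement is large. Lemma 6 and (16) give

$$
\|\mu_t-\rho_r\|_{L^1}^2\le4g(\mu_t),\qquad\|\rho_r-\rho_{r'}\|_{L^1}^2\le4|H_*(r)-H_*(r')|\le C\varepsilon_0 .
$$

For measures with bounded second moment, the Cauchy–Schwarz inequality gives $|(\mu-\mu')[\psi]|\le C\|\mu-\mu'\|_{L^1}^{1/2}$. Together with (16), this proves (b) for small enough $\varepsilon_0$. ∎

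## E Failure outside the window

### E.1 Proof of Theorem 4(a)

We use the example (5). Translate the variable and subtract constants, so that $R(\mu)=\mu[V]$, the spurious minimum is at $0$, and $V(0)=0$. Then $R_*<0$, and we take $\varepsilon=|R_*|/2$. Fix $\alpha,\vartheta>0$ such that $V''\ge\alpha$ on $[-\vartheta,\vartheta]$.

Start all the neurons at a small $\eta>0$, to be chosen in terms of $\bar s$. This sequence is regular. In this proof, the constants $c,C$ depend on neither $\eta$ nor $\bar s$.

*Step 1: a function that counts escaped neurons.* Choose an even $C^3$ function $\chi$ that equals $w^6$ on $[0,\vartheta/2]$, has $\chi'>0$ on $(0,\vartheta)$, is concave just before $\vartheta$, and is constant on $[\vartheta,\infty)$. Then $\chi''\le C\chi'$ on $[\vartheta/2,\vartheta]$, and on the whole line

$$
|\chi'|\le C|V'|,\qquad V\ge cw^2-C\chi,\qquad V''\ge\alpha-C\chi .\tag{17}
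$$

Moreover, for all $\beta$ above a constant,

$$
\chi''-\beta V'\chi'\le C\beta^{-2}.\tag{18}
$$

Indeed, the left-hand side is at most $30w^4-6\alpha\beta w^6$ for $|w|\le\vartheta/2$, and it is nonpositive elsewhere.

Let $\mathcal D$ be the set of states with $\nu[\chi]\le\eta^2$ and $R(\nu)\le V(\eta)$. Note that $V(\eta)\le C\eta^2$ and $|V'(w)|\le C|w|$. For small $\eta$, (17) shows that on $\mathcal D$,

$$
R\ge-C\eta^2>R_*+\varepsilon,\qquad a^2\le C\nu[w^2]\le C\eta^2,\qquad b\ge\alpha/2 .
$$

It suffices to show that the chain stays in $\mathcal D$. Since the risk never increases, it can leave only through $\nu[\chi]>\eta^2$.

*Step 2: frozen states.* Call a state of $\mathcal D$ *frozen* if $s>a\log^{2/3}N$. By Lemma 9(a), acceptance at such a state requires $|E|>s^2\alpha/8$ or $\xi\le-(\alpha/8)\log^{2/3}N$. This has probability at most $\exp(-c\log^{4/3}N)$. We may thus modify the chain to reject all mutations at frozen states. This changes its first $\lceil N^\kappa\rceil$ steps with probability $o(1)$.

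*Step 3: a supermartingale.* Consider a state of $\mathcal D$ that is not frozen. Then $0<z\le C\log^{2/3}N$. Set $\Theta=sa/(2+z)$, so that $sa\,\varepsilon_N=o(\Theta)$ uniformly. By Lemma 9 and (9), for $f\in\{V,\chi\}$,

$$
N\,\mathbb E\big[(\nu'-\nu)[f]\mid\mathcal A\big]=\frac{s^2}2\,\nu[f''-\beta_sV'f']+O(sa\,\varepsilon_N).
$$

Here we used $|v_f|\le Ca$ and $s\le a\log^{2/3}N$.

For $f=V$, the main term is $-sa(m(z)-z)$, which is at most $-\Theta$ by (8). For $f=\chi$, we need two bounds on $\beta_s$. First, $\beta_s\ge b/a^2\ge c/\eta^2$. Second, $m(z)\ge(2+z)/4$ for $z\ge0$, so $1/\beta_s\le2\Theta$. By (18), the main term is then at most $C\bar s^2\eta^2\Theta$. Therefore

$$
N\,\mathbb E\big[(\nu'-\nu)[\chi+\eta V]\mid\mathcal A\big]\le\big(C\bar s^2\eta^2-\eta+o(1)\big)\Theta\le0
$$

for small $\eta$ and large $N$.

It follows that $L_n=\nu_{W_n}[\chi+\eta V]$, stopped on leaving $\mathcal D$, is a supermartingale. By (17), $L_n\ge\nu_{W_n}[\chi]/2\ge0$ for small $\eta$, and $L_0\le C\eta^3$. The probability of ever leaving $\mathcal D$ is thus at most $2L_0/\eta^2\le C\eta$. Choosing $\eta$ so that this is at most $1/4$ completes the proof. ∎

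### E.2 Proof of Theorem 4(b)

Fix $\eta\in(0,1/2)$. At a state $W\ne0$, we have $\xi=\langle W,Z\rangle/|W|$, and a mutation is accepted exactly when

$$
\xi\le-\frac{s|Z|^2}{2N\|W\|}.
$$

Outside an event of probability $e^{-cN}$, we have $|Z|^2\ge N/2$. There are two ways to enter the ball $\{\|W\|\le\eta\}$.

If $\|W\|>2\eta$, the line $W+\mathbb RZ$ must pass within $|W|/2$ of the origin. This requires $\xi^2\ge3|Z|^2/4$, which has probability at most $Ce^{-cN}$.

If $\|W\|\le2\eta$, the mutation must at least be accepted. This has probability at most

$$
e^{-cN}+\exp\big(-s^2/(128\eta^2)\big)\le e^{-cN}+N^{-c_0^2/(128\eta^2)} .
$$

Choose $\eta$ so that $c_0^2/(128\eta^2)\ge\kappa+1$. A union bound shows that the ball is reached within $\lceil N^\kappa\rceil$ evaluations with probability $o(1)$. This gives (4) with $\varepsilon=\lambda\eta^2/2$. ∎
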